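# On the Range of Validity of the Bootstrap for the Local Time of the Empirical Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmers showed that Efron's bootstrap consistently estimates the law of the local time at zero of the empirical process of a continuous distribution. We extend this in three directions. First, for continuous distributions and resamples of size $n$ with arbitrary exchangeable multiplicities, we obtain the exact bootstrap law and a Berry–Esseen bound. We also prove that the local time can be bootstrapped if and only if the empirical process itself can. Second, for continuous distributions and $m$ draws with replacement, we approximate the number of zeros by a mixed Poisson law and find the exact order of the total variation error, uniformly in $m$ and $n$. Third, we characterize the distributions, continuous or not, for which Efron's bootstrap of size $n$ is consistent.

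**RÉSUMÉ**

Nous donnons des conditions nécessaires et suffisantes pour la validité du bootstrap du temps local du processus empirique, en faisant varier séparément le plan de rééchantillonnage échangeable, la taille du rééchantillon et la loi des observations.

*AMS Subject Classification:* 62G09, 60J55, 62G30, 60F17.

*Keywords & Phrases:* exchangeable bootstrap, local time, empirical process, Brownian bridge, Rayleigh distribution, mixed Poisson approximation.

## 1. INTRODUCTION AND MAIN RESULTS

Consider i.i.d. observations $X_1,X_2,\ldots$ with distribution function (*df*) $F$, and write $F_n$ for the empirical *df* of the first $n$. Let $W_1,\ldots,W_n$ be exchangeable nonnegative integers with sum $n$, independent of the data and with a law depending on $n$. They define a resample with *df*

$$F_n^*(x)=n^{-1}\sum_{i=1}^n W_iI(X_i\le x).$$

Efron's bootstrap has multinomial $(n;\frac1n,\ldots,\frac1n)$ weights. Put

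$$U_n=n^{1/2}(F_n-F),\qquad U_n^*=n^{1/2}(F_n^*-F_n).$$

For two *df*'s $G$ and $H$, let $Z(G,H)$ be the number of values $u\in(0,1)$ such that $G(x)=H(x)=u$ for some $x$. A flat stretch of zeros is thus counted once, and the trivial zeros at the two ends are left out. With $Z_n=Z(F_n,F)$ and $Z_n^*=Z(F_n^*,F_n)$, the local times at zero of $U_n$ and $U_n^*$ are $n^{-1/2}Z_n$ and $n^{-1/2}Z_n^*$.

For continuous $F$ their laws do not depend on $F$, so we may take $F$ uniform on $(0,1)$. We then write $L_t^0(U_n^*)$ for $n^{-1/2}$ times the number of zeros, counted as above, in $[0,t]$. Let $B$ be a Brownian bridge and $L_t^0(B)$ its occupation density at zero up to time $t$. The variable $L_1^0(B)$ is distributed as a Rayleigh variable $R$, with $P(R>x)=e^{-x^2/2}$.

DWASS (1961) proved that $n^{-1/2}Z_n\to_d R$ for continuous $F$. Strong approximations were given by RÉVÉSZ (1982) and KHOSHNEVISAN (1992). HELMERS (1994, 1997) used the method of moments to show that, for Efron's weights and continuous $F$, almost surely

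$$L_1^0(U_n^*)\to_d L_1^0(B). \tag{1.1}$$

ALVAREZ-ANDRADE & BOUZEBDA (2015) studied local times of weighted bootstrap processes by strong approximation. Exchangeable weights for the process $U_n^*$ itself were treated by MASON & NEWTON (1992).

Local time is a discontinuous functional, so convergence of $U_n^*$ gives no immediate information about (1.1). Our first theorem shows that the two are nevertheless equivalent, with no moment or aperiodicity assumption on the weights. Set

$$\sigma_n^2=n^{-1}\sum_{i=1}^n(W_i-1)^2,\qquad \gamma_n=n^{-3/2}\sum_{i=1}^n|W_i-1|^3 .$$

We write $P^*$ for probability given the data. Statements about $P^*$ and bootstrap limits hold for almost all data sequences. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *Let $F$ be uniform on $(0,1)$, and let the weights be exchangeable nonnegative integers with sum $n$.*

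*(i) For $1\le k\le n$,*

$$P^*(Z_n^*\ge k-1)=E\,W_1W_2\cdots W_k. \tag{1.2}$$

*(ii) For every $n$,*

$$\sup_{x\ge0}\big|P^*(L_1^0(U_n^*)>x)-e^{-x^2/2}\big|\le C\,E\min\{1,\ |\sigma_n^2-1|+\gamma_n\}. \tag{1.3}$$

*(iii) As $n\to\infty$, the following are equivalent:*

- *(a) $L_1^0(U_n^*)\to_d L_1^0(B)$;*
- *(b) $\sigma_n^2\to1$ and $n^{-1/2}\max_iW_i\to0$ in probability;*
- *(c) $U_n^*\to_d B$ in $D[0,1]$;*
- *(d) $(U_n^*,L^0_\cdot(U_n^*))\to_d(B,L^0_\cdot(B))$ in $D[0,1]^2$.*

For Efron's weights the bound (1.3) is $O(n^{-1/2})$. No scheme can have a smaller order of error, because $L_1^0(U_n^*)$ lives on a lattice of mesh $n^{-1/2}$.

The right side of (1.2) is the probability that the first $k$ members of the resample, listed in random order, are distinct. This law also governs the number of cyclic points of a random mapping with given in-degrees; see HANSEN & JAWORSKI (2008) and SCHULTE-GEERS (2014). Limit theorems for such first repeats are due to CAMARRI & PITMAN (2000), LECKEY & WORMALD (2018) and BLANC-RENAUDIE (2021). Once (1.2) is known, (b)⇒(a) can also be derived from the last of these papers. The equivalence (b)⇔(c) belongs to the classical theory of exchangeable increments (KALLENBERG (1973)). What we add is the connection with local time, the error bound, the necessity of (b) for (a) with random weights, and the joint convergence (d).

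Next, let $F_m^*$ be the empirical *df* of $m$ draws with replacement from $X_1,\ldots,X_n$, and put $Z_{m,n}^*=Z(F_m^*,F_n)$. Remark 3.1 of the report HELMERS (1994) asserts that $m^{-1/2}Z_{m,n}^*\to_d R$ whenever $\min(m,n)\to\infty$. This needs correction, since $Z_{m,n}^*=0$ for coprime $m$ and $n$. The following theorem covers all pairs $(m,n)$. Let $Y_\lambda$ be Poisson with mean $\lambda R$, given $R$.

**THEOREM 2.** *Let $F$ be continuous. Put $d=\gcd(m,n)$, $\lambda=d/\sqrt m$ and $\rho=\min\{d^{-1/2},(d/m)^{1/2}\}$. For all $m,n\ge1$, the total variation distance between the $P^*$-law of $Z_{m,n}^*$ and the law of $Y_\lambda$ satisfies*

$$c\rho\le d_{TV}(Z_{m,n}^*,Y_\lambda)\le C\rho\le Cm^{-1/4}. \tag{1.4}$$

*Along any sequence of pairs with $m\to\infty$,*

- *$P^*(Z_{m,n}^*=0)\to1$ if $\lambda\to0$;*
- *$Z_{m,n}^*\to_d Y_{\lambda_0}$ if $\lambda\to\lambda_0\in(0,\infty)$;*
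- *$Z_{m,n}^*/\lambda\to_d R$ if $\lambda\to\infty$.*

*Moreover, $m^{-1/2}Z_{m,n}^*\to_d R$ if and only if $m$ eventually divides $n$.*

Similar transitions to mixed Poisson laws occur for other lattice path statistics (BANDERIER, KUBA & WALLNER (2021)). The estimate (1.4) is two-sided and uniform across all three regimes.

Finally we drop continuity. Let $K$ be $[0,1]$ with all the gaps $(F(x-),F(x))$ removed. Its Lebesgue measure $|K|$ is the mass of the continuous part of $F$.

**THEOREM 3.** *Let $F$ be arbitrary and use Efron's weights. Then*

$$n^{-1/2}Z_n^*\to_d\int_K dL_t^0(B). \tag{1.5}$$

*The bootstrap is consistent, in the sense that $n^{-1/2}Z_n$ has the same limit law, if and only if*

$$n^{-1}\#\{1\le k<n:\ k/n\in F(\mathbb R)\}\to|K|. \tag{1.6}$$

Condition (1.6) holds when $F$ has finitely many atoms and when $F$ is purely discrete. It can fail even if the atoms have arbitrarily small total mass (Remark 5.3).

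## 2. PROOF OF THEOREM 1

Fix a data sequence without ties for which $\sup_t|F_n(t)-t|\to0$. By exchangeability we may attach $W_i$ to the $i$th order statistic. Put

$$S_k=\sum_{i\le k}(W_i-1),\qquad N(t)=\#\{1\le k\le nt:S_k=0\},\qquad N=N(1).$$

Let $\xi_n$ be the polygonal path with $\xi_n(k/n)=n^{-1/2}S_k$. Then

$$Z_n^*=N-1,\qquad U_n^*=\xi_n\circ F_n,\qquad |L_t^0(U_n^*)-n^{-1/2}N(F_n(t))|\le n^{-1/2}. \tag{2.1}$$

Given their ordered values, the weights are a uniformly random permutation of fixed integers $w_1,\ldots,w_n$. Lemmas 1 and 2 concern this case of *fixed weights*. Write $q_k=EW_1\cdots W_k$, with $q_0=1$.

**LEMMA 1.** *For $0\le k\le n$ we have $P(N\ge k)=q_k$.*

*Proof.* We use the standard decomposition of paths whose downward steps have size one (cf. BANDERIER & FLAJOLET (2002)). Regard a word $(v_1,\ldots,v_l)$ of nonnegative integers as a path from $0$ with steps $v_i-1$. Give it the monomial $\prod_i c_{v_i}$ in commuting indeterminates.

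Let $T$ be the generating series of paths that first reach $-1$ at their last step. Let $H$ be that of all paths ending at $0$, the empty one included. For $r\ge0$, first passages to $-r$ have series $T^r$, and all paths ending at $-r$ have series $T^rH$.

An *arch* is a nonempty path that first returns to $0$ at its last step. It has exactly one step from a height $-i\le0$ to a height $j\ge0$, and the letter of that step is $v=i+j+1$. The part before this step, read backwards, is a first passage to $-i$. The part after it is a first passage from $j$ to $0$. There are $v$ choices of $(i,j)$, so arches have series

$$A=\sum_{v\ge1}vc_vT^{v-1}.$$

Hence the paths that end at $0$ and contain at least $k$ arches have series

$$A^kH=\sum_{v_1,\ldots,v_k\ge1}\Big(\prod_{j\le k}v_jc_{v_j}\Big)\,T^{\sum_j(v_j-1)}H .$$

The right side counts each path of length at least $k$ ending at $0$ with multiplicity equal to the product of its first $k$ letters. Compare the coefficients of $\prod_ic_{w_i}$ and divide by the number of distinct rearrangements of $(w_i)$. □

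Averaging over the ordered weights proves (i).

For fixed weights put $y_i=w_i-1$, $s^2=\sum y_i^2=\sum w_iy_i$, and

$$G(p)=\prod_i(1+py_i),\qquad 0\le p<1.$$

The function

$$\chi(u)=\frac{u-\log(1+u)}{u^2}=\int_0^1\frac{t\,dt}{1+tu},\qquad u>-1,$$

is strictly decreasing, with $\chi(0)=\frac12$ and $\chi(\infty)=0$. Since $\sum y_i=0$ and $y_i\le s$,

$$G(p)=\exp\Big\{-p^2\sum_iy_i^2\chi(py_i)\Big\}\le(1+ps)e^{-ps}. \tag{2.2}$$

**LEMMA 2.** *Let $s>0$, $\delta=s/n$ and $\beta=s^{-3}\sum|y_i|^3$. Then $\delta\le2\beta$,*

$$P(N>k)\le G(k/n)\qquad(0\le k<n), \tag{2.3}$$

*and*

$$d_{TV}(N,\lceil R/\delta\rceil)\le C\beta. \tag{2.4}$$

*Proof.* We have $\delta\le1$ and $s^{-1}\le\beta\le1$. Also $s^4\le\sum|y_i|\sum|y_i|^3\le2n\beta s^3$, which gives $\delta\le2\beta$.

Let $q_j^{(i)}$ be the mean product of $j$ entries drawn without replacement from $(w_l)_{l\ne i}$. Since

$$E(1-W_{k+1}\mid W_1,\ldots,W_k)=\frac{S_k}{n-k},$$

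Lemma 1 and exchangeability give, for $1\le k<n$,

$$P(N=k)=q_k-q_{k+1}=\frac{k}{n(n-k)}\sum_iw_iy_i\,q_{k-1}^{(i)}. \tag{2.5}$$

Only indices with $w_i\ge2$ contribute. For such an index the other entries have mean at most $1$. By Maclaurin's inequalities, $q_j^{(i)}$ is therefore nonincreasing in $j$. The identity

$$q_j=\tfrac jn\,w_iq_{j-1}^{(i)}+(1-\tfrac jn)\,q_j^{(i)},$$

used with $j=k$ and, if $k\ge2$, with $j=k-1$, now yields

$$\frac{q_k}{1+ky_i/n}\le q_{k-1}^{(i)}\le q_{k-1}. \tag{2.6}$$

Let $h=-G'/G$. This function is increasing and, as $\sum y_i=0$,

$$h(p)=p\sum_i\frac{y_i^2}{1+py_i}=\frac p{1-p}\sum_i\frac{w_iy_i}{1+py_i}.$$

The lower bound in (2.6), inserted in (2.5), gives $q_{k+1}\le q_k\{1-n^{-1}h(k/n)\}$. Since $q_1=1$,

$$q_{k+1}\le\exp\Big\{-n^{-1}\sum_{j=1}^kh(j/n)\Big\}\le G(k/n).$$

This is (2.3).

From $\log(1+u)\le u-u^2/2+u^3/3$ we get $e^{-x^2/2}\ge G(x/s)e^{-\beta x^3/3}$ for $0\le x<s$. Together with (2.2) this shows that

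$$G(x/s)\le e^{-x^2/2}+\tfrac13\beta x^3(1+x)e^{-x}. \tag{2.7}$$

Let $1\le k\le n/2$, $x=k\delta$ and $x'=(k-2)_+\delta$. Then $k/n\le\beta x$ and $0\le x-x'\le\min(2,4\beta)$. By (2.5), the upper bound in (2.6), (2.3) and (2.7),

$$P(N=k)\le\delta x(1+2\beta x)\,G(x'/s)\le\delta xe^{-x^2/2}+C\beta\delta e^{-x/2}.$$

On the other hand,

$$P(\lceil R/\delta\rceil=k)=\int_{x-\delta}^xre^{-r^2/2}dr\ge\delta xe^{-x^2/2}-C\delta^2e^{-x/2}.$$

Finally, $P(N>n/2)\le G(1/3)\le C/s\le C\beta$. Summing the positive parts of $P(N=k)-P(\lceil R/\delta\rceil=k)$ proves (2.4). □

For fixed weights $\delta=\sigma_n/\sqrt n$ and $\beta=\gamma_n/\sigma_n^3$. Lemma 2 thus gives

$$\sup_{x\ge0}\big|P(n^{-1/2}Z_n^*>x)-e^{-\sigma_n^2x^2/2}\big|\le C\gamma_n/\sigma_n^3. \tag{2.8}$$

If $|\sigma_n^2-1|\le\frac12$, the left side of (1.3) is therefore at most $C(|\sigma_n^2-1|+\gamma_n)$. Otherwise we bound it by $1$. Averaging proves (ii).

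We turn to (iii). Since $\gamma_n\le\sigma_n^2n^{-1/2}\max|W_i-1|$, part (ii) shows that (b) implies (a). Clearly (d) implies (c). Three implications remain.

**(a)⇒(b).** The weights, and hence $G$, are now random. Let $M$ be an independent binomial $(n,p)$ variable. By (i),

$$P(N\ge M)=E\prod_i(1-p+pW_i)=EG(p).$$

Take $p=x/\sqrt n$, so that $M/\sqrt n\to x$ in probability. Then (a) implies

$$EG(x/\sqrt n)\to e^{-x^2/2},\qquad x>0. \tag{2.9}$$

By (2.2),

$$(1-2/e)\limsup_nP(\sigma_n>1/x)\le1-e^{-x^2/2}.$$

Letting $x\to0$ shows that $(\sigma_n)$ is tight.

Let $\mu_n$ be the random measure that puts mass $\theta_i^2$ at $\theta_i=(W_i-1)/\sqrt n$, for each $i$. It has total mass $\sigma_n^2$ and is carried by $[-n^{-1/2},\sigma_n]$. So $(\mu_n)$ is tight for the weak topology. Any subsequential limit in law $\mu$ is a finite random measure on $[0,\infty)$. By (2.2) and (2.9),

$$E\exp\Big\{x^2\Big(\tfrac12-\int\chi(x\theta)\,\mu(d\theta)\Big)\Big\}=1,\qquad x>0. \tag{2.10}$$

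As $x\to\infty$ the integral decreases to $\frac12\mu\{0\}$. Fatou's lemma therefore forces $\mu\{0\}\ge1$ almost surely. The exponent in (2.10) is then nonpositive, so it vanishes almost surely. This means that $\mu$ is the unit mass at $0$.

Consequently $\sigma_n^2\to1$ in probability. Also $\max\theta_i\to0$ in probability, because $\theta_i\ge\eta$ implies $\mu_n[\eta,\infty)\ge\eta^2$.

**(c)⇒(b).** We use Theorem 24.1 of BILLINGSLEY (1968). It states that the partial sum process of a randomly permuted array converges in law to $B$ if the array has sum $0$, sum of squares $1$ and maximal modulus tending to $0$.

Under (c) the largest jump $n^{-1/2}\max|W_i-1|$ of $U_n^*$ tends to $0$ in probability. Along a subsequence, $\sigma_n\to_d\sigma\in[0,\infty]$. By Skorokhod's representation we may suppose that both convergences hold almost surely.

Condition on the ordered weights. Apply Billingsley's theorem where $\sigma>0$ and Chebyshev's inequality where $\sigma=0$. This gives $|U_n^*(\frac12)|\to_d\sigma|B(\frac12)|$, with $\sigma$ independent of $B$. By (c), the limit is distributed as $|B(\frac12)|$. Hence $E\sigma^2=E\sigma^4=1$, and so $\sigma=1$.

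**(b)⇒(d).** Passing to almost surely convergent subsequences and conditioning, we may assume that the weights are fixed and satisfy (b). Then $\xi_n\to_dB$, and we realize this convergence uniformly and almost surely.

*Step 1: the total local time.* Let $\ell$ be the occupation density of $B$ over $[0,1]$. It is continuous with compact support, and $\ell(0)=L_1^0(B)$. Put

$$\ell_n(x)=n^{-1/2}\#\{1\le k\le n:S_k=\lfloor x\sqrt n\rfloor\}.$$

Let $\tau,\tau'$ be uniform on $(0,1)$, independent of each other and of the paths. Set $J=\lceil n\tau\rceil$ and $\zeta_n=n^{-1/2}(S_J+\tau')$. Given the paths, $\zeta_n$ has density $\ell_n$ and $B(\tau)$ has density $\ell$. Moreover $\zeta_n\to B(\tau)$.

Shift the increments of $\xi_n$ cyclically by $J/n$, and those of $B$ by $\tau$. The shifted paths $\xi_n'$ and $B'$ have the laws of $\xi_n$ and $B$, and $\xi_n'\to B'$ uniformly. The variable $n^{-1/2}N$ computed from $\xi_n'$ equals $\ell_n(\zeta_n)$, while $L_1^0(B')=\ell(B(\tau))$. Therefore

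$$E\int\ell_n^2=E\ell_n(\zeta_n)=n^{-1/2}EN,\qquad E\int\ell^2=E\ell(B(\tau))=ER.$$

By (2.2) and (2.3), $n^{-1/2}N$ is uniformly integrable. So (a) gives $E\int\ell_n^2\to E\int\ell^2$. Fatou's lemma gives

$$\liminf_n E\int\ell_n\ell=\liminf_n E\ell(\zeta_n)\ge E\int\ell^2 .$$

It follows that $E\int(\ell_n-\ell)^2\to0$. By the Cauchy–Schwarz inequality,

$$E|\ell_n(\zeta_n)-\ell(\zeta_n)|=E\int\ell_n|\ell_n-\ell|\to0 .$$

Thus $(\xi_n',\ell_n(\zeta_n))\to(B',L_1^0(B'))$ in probability. This proves

$$(\xi_n,n^{-1/2}N)\to_d(B,L_1^0(B)). \tag{2.11}$$

*Step 2: its distribution over time.* We use the exchangeability of excursions, as in the theory of exchangeable interval partitions (cf. ALDOUS & PITMAN (2004)). Realize (2.11) almost surely, and fix $\eta>0$.

Let $D(t)$ count the maximal intervals of positivity of $B$ that end by time $t$ and on which $B$ exceeds $\eta$. Define $D_n(t)$ in the same way for $\xi_n$. Almost surely, $B$ takes negative values arbitrarily near each of its zeros, has no excursion of height exactly $\eta$, and is nonzero at a given $t\in(0,1)$. Hence $D_n(t)\to D(t)$ almost surely for each $t\in(0,1]$.

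An arch contains at most one interval of positivity, and that interval ends where the arch ends. So $D_n(t)$ is the number of arches exceeding $\eta\sqrt n$ among the first $N(t)$. Given the multiset of arches, their order is uniformly random.

For numbers $z_1,\ldots,z_N$ with sum $0$, taken in random order,

$$E\max_j\Big(\sum_{i\le j}z_i\Big)^2\le C\sum z_i^2.$$

To see this, apply Doob's inequality to the martingale $(N-j)^{-1}\sum_{i\le j}z_i$ for $j\le N/2$, and then reverse the order. Take for $z_i$ the centred indicator that the $i$th arch exceeds $\eta\sqrt n$. On $\{D_n(1)\ge1\}$ we obtain

$$E\Big[\sup_t\Big|\frac{D_n(t)}{D_n(1)}-\frac{N(t)}N\Big|^2\ \Big|\ D_n(1)\Big]\le\frac C{D_n(1)} .$$

Lévy's downcrossing theorem gives $2\eta D(t)\to L_t^0(B)$ in probability as $\eta\to0$ (REVUZ & YOR (1999), Chapter VI, §1). Also $L_1^0(B)>0$ almost surely. Letting first $n\to\infty$ and then $\eta\to0$, we find that $N(t)/N\to L_t^0(B)/L_1^0(B)$ in probability. By monotonicity and the continuity of the limit, the convergence is uniform in $t$. Hence

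$$(\xi_n,n^{-1/2}N(\cdot))\to_d(B,L_\cdot^0(B)), \tag{2.12}$$

and (d) follows from (2.1). □

## 3. PROOF OF THEOREM 2

Write $Z=Z_{m,n}^*$ and put

$$a=m/d,\qquad \epsilon=a^{-1/2},\qquad \Lambda=\max(1,\lambda).$$

Then $\lambda=\epsilon\sqrt d$ and $\rho=\epsilon/\Lambda$. The proof is a singularity analysis in the manner of FLAJOLET & ODLYZKO (1990), made uniform in $a$.

**Step 1: a renewal representation.** A common value of $F_m^*$ and $F_n$ is a multiple of $1/d$. Divide the order statistics into $d$ consecutive blocks of equal size. The numbers of draws from these blocks are distributed as independent Poisson $(a)$ variables conditioned to have sum $m$. The variable $Z$ counts the indices $1\le j<d$ at which their $j$th partial sum equals $ja$.

Put $p(k)=e^{-k}k^k/k!$, $u_j=p(ja)$ and $V(\zeta)=\sum_{j\ge1}u_je^{-j\zeta}$. For the unconditioned walk, the first such index has Laplace transform $V/(1+V)$. With $\Phi_k(u)=\{u/(1+u)\}^{k+1}$, we therefore have

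$$P^*(Z=k)=\frac1{u_d}\,\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}e^{d\zeta}\Phi_k(V(\zeta))\,d\zeta. \tag{3.1}$$

**Step 2: continuation of $V$.** We use the known formula (cf. BOUWKAMP (1986))

$$p(k)=\frac1\pi\int_0^\pi e^{-k\psi(\theta)}d\theta,\qquad\psi(\theta)=1-\theta\cot\theta+\log\frac\theta{\sin\theta},\qquad k\ge1.$$

It follows by taking Cauchy's integral $p(k)=(2\pi i)^{-1}\oint e^{k(w-1)}w^{-k-1}dw$ along the curve $w=\theta\cot\theta+i\theta$, $|\theta|<\pi$. The Taylor series of $\psi$ has nonnegative coefficients and begins with $\theta^2/2+O(\theta^4)$. Hence $\psi\ge\theta^2/2$, and $2/\theta^2-1/\psi$ is bounded on $(0,\pi)$. Summing a geometric series gives

$$V(\zeta)=\frac1\pi\int_0^\pi\frac{d\theta}{e^{\zeta+a\psi(\theta)}-1}. \tag{3.2}$$

This continues $V$ analytically to $\{|\operatorname{Im}\zeta|<2\pi\}\setminus(-\infty,0]$, with $V(x+i\pi)=V(x-i\pi)$ for real $x$.

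Let $\mathcal D=\{\zeta\ne0:|\arg\zeta|\le3\pi/4,\ |\operatorname{Im}\zeta|\le4\}$. For $\zeta\in\mathcal D$ and $b\ge0$,

$$|\zeta+b|\ge b/\sqrt2,\qquad\Big|\frac1{e^{\zeta+b}-1}-\frac1{\zeta+b}\Big|\le\frac C{1+b}.$$

Replacing the integrand of (3.2) by $(\zeta+a\psi)^{-1}$ thus causes an error of at most $C\int_0^\pi(1+a\theta^2/2)^{-1}d\theta\le C\epsilon$. Next,

$$\Big|\frac1{\zeta+a\psi}-\frac1{\zeta+a\theta^2/2}\Big|\le\frac2a\Big(\frac2{\theta^2}-\frac1\psi\Big)\le\frac Ca,\qquad\int_\pi^\infty\frac{d\theta}{|\zeta+a\theta^2/2|}\le\frac Ca .$$

Since $\pi^{-1}\int_0^\infty(\zeta+a\theta^2/2)^{-1}d\theta=(2a\zeta)^{-1/2}$, we conclude that

$$|V(\zeta)-V_0(\zeta)|\le C_0\epsilon\quad\text{on }\mathcal D,\qquad V_0(\zeta)=\epsilon(2\zeta)^{-1/2}, \tag{3.3}$$

where $C_0$ is an absolute constant.

**Step 3: the range of $V$.** We claim that there are absolute constants $\kappa>0$ and $\varphi\in(\pi/2,2\pi/3]$ such that $V$ and $V_0$ map

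$$\mathcal D_\varphi=\{\zeta\ne0:|\arg\zeta|\le\varphi,\ |\operatorname{Im}\zeta|\le\pi\}$$

into the convex set

$$\Omega=\{u:\operatorname{Re}u+\tfrac12\ge\kappa(1+|u|)\}.$$

For $V_0$ this follows from $|\arg V_0|\le\pi/3$. Choose $\eta\in(0,1)$ with $C_0\sqrt{2\eta}\le\frac14$. If $|\zeta|\le\eta$, then $|V-V_0|\le|V_0|/4$, and hence $\operatorname{Re}V\ge|V|/5$.

If $|\zeta|\ge\eta$, then $|V|\le C$, so it suffices to keep $\operatorname{Re}V+\frac12$ bounded away from $0$. For $\operatorname{Re}v>0$ we have $\operatorname{Re}\,(e^v-1)^{-1}\ge-(1+e^{\operatorname{Re}v})^{-1}$. Thus, for $\operatorname{Re}\zeta\ge0$,

$$\operatorname{Re}V(\zeta)\ge-\frac1\pi\int_0^\pi\frac{d\theta}{1+e^{\psi(\theta)}}>-\frac12 .$$

By (3.3) and Cauchy's estimate, $V'$ is bounded, uniformly in $a$, on

$$\{\pi/2\le|\arg\zeta|\le2\pi/3,\ \eta/2\le|\operatorname{Im}\zeta|\le\pi\}.$$

The points of $\mathcal D_\varphi$ with $\operatorname{Re}\zeta<0$ lie within distance $\pi|\cot\varphi|$ of the imaginary axis. The claim follows on taking $\varphi$ close to $\pi/2$.

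For $u\in\Omega$ we have $|1+u|\ge\kappa(1+|u|)$ and

$$1-\Big|\frac u{1+u}\Big|^2=\frac{1+2\operatorname{Re}u}{|1+u|^2}\ge\frac{2\kappa}{1+|u|}.$$

Hence $|u/(1+u)|\le\exp\{-\kappa/(1+|u|)\}$. For a sequence $b=(b_k)_{k\ge1}$ put

$$\|b\|=\sum_{k\ge1}(1+k/\Lambda)^2|b_k|,$$

and write $\Phi=(\Phi_k)_{k\ge1}$. If $u\in\Omega$ and $|u|\le(1+C_0)\lambda$, then $1+|u|\le C\Lambda$. Summation over $k$ gives

$$\|\Phi(u)\|\le\frac{C|u|^2}{1+|u|}\le\frac{C\lambda^2}\Lambda,\qquad\|\Phi'(u)\|\le\frac{C|u|}{1+|u|}\le\frac{C\lambda}\Lambda. \tag{3.4}$$

**Step 4: the upper bound.** Let $\Gamma$ be the upward contour formed by the arc $\{|t|=1,\ |\arg t|\le\varphi\}$ and the rays $\{|t|\ge1,\ \arg t=\pm\varphi\}$. Let $\Gamma_d$ be its part with $|\operatorname{Im}t|\le\pi d$.

By Step 3, $1+V$ has no zero in $\mathcal D_\varphi$. We may therefore move the contour in (3.1) to $\Gamma_d/d$; the two horizontal pieces cancel. Stirling's formula for $u_d=p(m)$ then yields

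$$P^*(Z=k)=\big(1+O(m^{-1})\big)\frac{\sqrt{2\pi}}\lambda\,\frac1{2\pi i}\int_{\Gamma_d}e^t\Phi_k(V(t/d))\,dt, \tag{3.5}$$

where the first factor does not depend on $k$.

Now $V_0(t/d)=\lambda/\sqrt{2t}$, and

$$\Phi_k(\lambda/\sqrt{2t})=\lambda\int_0^\infty\frac{(\lambda x)^k}{k!}e^{-\lambda x-x\sqrt{2t}}dx.$$

The classical Laplace inversion

$$\frac1{2\pi i}\int_\Gamma e^{t-x\sqrt{2t}}dt=\frac{x}{\sqrt{2\pi}}e^{-x^2/2}$$

therefore shows that

$$P(Y_\lambda=k)=\frac{\sqrt{2\pi}}\lambda\,\frac1{2\pi i}\int_\Gamma e^t\Phi_k(\lambda/\sqrt{2t})\,dt. \tag{3.6}$$

For $t\in\Gamma_d$, both $V(t/d)$ and $V_0(t/d)$ lie in the convex set on which (3.4) holds. They differ by at most $C_0\epsilon$. For $t\in\Gamma\setminus\Gamma_d$, the point $\lambda/\sqrt{2t}$ also lies in that set. The integral of $|e^t|$ is at most $C$ over $\Gamma$, and at most $Ce^{-cd}$ over $\Gamma\setminus\Gamma_d$.

Put $\Delta_k=P^*(Z=k)-P(Y_\lambda=k)$. Subtracting (3.6) from (3.5), we obtain

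$$\|\Delta\|\le\frac C\lambda\Big\{\frac{\epsilon\lambda}\Lambda+(m^{-1}+e^{-cd})\frac{\lambda^2}\Lambda\Big\}\le C\rho. \tag{3.7}$$

Since $d_{TV}\le\sum_{k\ge1}|\Delta_k|\le2d_{TV}$, this proves the upper bound. The inequality $\rho\le m^{-1/4}$ holds because a minimum is at most the geometric mean.

**Step 5: the lower bound.** The sequence $\sqrt{2\pi k}\,p(k)$ increases to $1$. Using this and the convexity of $\{x(d-x)\}^{-1/2}$, we get

$$E^*Z=\sum_{j=1}^{d-1}\frac{u_ju_{d-j}}{u_d}\le\frac\lambda{\sqrt{2\pi}}\int_{1/2}^{d-1/2}\frac{dx}{\sqrt{x(d-x)}}\le\frac\lambda{\sqrt{2\pi}}\Big(\pi-2\sqrt{2/d}\Big).$$

As $EY_\lambda=\lambda\sqrt{\pi/2}$, it follows that $EY_\lambda-E^*Z\ge\epsilon$. By the Cauchy–Schwarz inequality and (3.7),

$$\rho\le\sum_{k\ge1}\frac k\Lambda|\Delta_k|\le(2d_{TV})^{1/2}\|\Delta\|^{1/2}\le C(\rho\,d_{TV})^{1/2}.$$

This completes the proof of (1.4).

The three limits follow at once, since $Y_\lambda/\lambda\to R$ in probability as $\lambda\to\infty$. If $m$ divides $n$, then $\lambda=\sqrt m$, and the third limit gives $m^{-1/2}Z\to_dR$. Otherwise $a\ge2$, and

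$$m^{-1/2}E^*Z\le a^{-1}ER\le\tfrac12ER.$$

By Fatou's lemma, $m^{-1/2}Z$ cannot converge to $R$ along such pairs. □

## 4. PROOF OF THEOREM 3

Let $H_n$ be a uniform empirical *df*. Then $F_n$ is distributed as $H_n\circ F$ and, given the data, $F_n^*$ is distributed as $H_n\circ F_n$. The sequence $S_k=nH_n(k/n)-k$ is the walk of Section 2 with Efron's weights. These weights satisfy (b), so (2.12) applies.

For $A\subset\{1,\ldots,n-1\}$ put $Q_n(A)=n^{-1/2}\#\{k\in A:S_k=0\}$. The local times $n^{-1/2}Z_n$ and $n^{-1/2}Z_n^*$ are distributed as $Q_n(A_n)$ and $Q_n(A_n^*)$, where

$$A_n=\{1\le k<n:k/n\in F(\mathbb R)\},\qquad A_n^*=\{1\le k<n:k/n\in F_n(\mathbb R)\}.$$

By Stirling's formula, $P(S_k=0)$ lies between two constant multiples of $\{n/(k(n-k))\}^{1/2}$. Hence

$$c\,\#A/n\le EQ_n(A)\le C(\#A/n)^{1/2}. \tag{4.1}$$

Enumerate the gaps, and let $K_r$ be $[0,1]$ with the first $r$ of them removed (or all of them, if there are fewer). Put $J_{n,r}=\{1\le k<n:k/n\in K_r\}$. Since $K_r$ is a finite union of intervals, (2.12) gives

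$$Q_n(J_{n,r})\to_d\int_{K_r}dL_t^0(B). \tag{4.2}$$

The means converge as well, because $P(N>k)=\prod_{j\le k}(1-j/n)\le e^{-k^2/2n}$ by (1.2). As $r\to\infty$, the right side of (4.2) decreases to $\int_KdL_t^0(B)$.

Suppose now that nonrandom sets $I_n\subset\{1,\ldots,n-1\}$ satisfy

$$\#I_n/n\to|K|,\qquad\#(I_n\setminus J_{n,r})=o(n)\ \text{ for each }r. \tag{4.3}$$

Then $\#(I_n\triangle J_{n,r})/n\to|K_r|-|K|$, which tends to $0$ as $r\to\infty$. By (4.1) and (4.2), it follows that $Q_n(I_n)\to_d\int_KdL_t^0(B)$.

The sets $A_n^*$ satisfy (4.3) almost surely. Indeed, $\#A_n^*+1$ is the number of distinct observations. The observations that are not atoms are distinct, and their proportion tends to $|K|$. The number of distinct atoms observed is at most $r$ plus the number of observations at atoms other than the first $r$. It is therefore $o(n)$, by the strong law. Finally, $F_n(\mathbb R)$ avoids each interval $(F_n(x-),F_n(x))$, and the endpoints of this interval converge to those of the corresponding gap. This proves (1.5).

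Since $A_n\subset J_{n,r}$ for every $r$, condition (1.6) implies (4.3) for $A_n$, and hence consistency. The same inclusion shows that $\limsup\#A_n/n\le|K|$. If (1.6) fails, there is thus an $\eta>0$ with $\#A_n/n\le|K|-\eta$ along a subsequence. Apply the lower bound in (4.1) to $J_{n,r}\setminus A_n$. Along this subsequence,

$$\limsup_n EQ_n(A_n)\le E\int_{K_r}dL_t^0(B)-c\eta .$$

Let $r\to\infty$. Fatou's lemma then shows that $Q_n(A_n)$ cannot converge in law to $\int_KdL_t^0(B)$. □

## 5. CONCLUDING REMARKS

Each theorem removes one restriction from (1.1): multinomial weights, equality of $m$ and $n$, or continuity of $F$. We have not treated the case in which several are removed at once.

**REMARK 5.1.** For continuous $F$, the sets $A_n$ and $A_n^*$ of Section 4 both equal $\{1,\ldots,n-1\}$. Efron's bootstrap of size $n$ is then exact: $Z_n^*$ and $Z_n$ have the same law for every $n$. For schemes with $\sigma_n\to\sigma\in(0,\infty)$ and $\max W_i=o(\sqrt n)$ in probability, (2.8) gives $\sigma L_1^0(U_n^*)\to_dR$. Such schemes become consistent after rescaling.

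**REMARK 5.2.** Nonnegativity of the weights cannot be dropped from Theorem 1. Let $8$ divide $n$, and permute at random the weights $-1,1,3$, taken in proportions $\frac18,\frac34,\frac18$. Then (b) and (c) hold. However, $S/2$ is the walk of the weights $0,1,2$ in the same proportions, for which $\sigma_n=\frac12$. So (2.8) gives $L_1^0(U_n^*)\to_d2R$.

**REMARK 5.3.** Let $K_0\subset(0,1)$ be a compact set of irrationals with $|K_0|>1-\eta$, where $0<\eta<1$. Put

$$F(x)=\max\{t\in K_0\cup\{0,1\}:t\le x\}\quad\text{for }x\ge0,$$

and $F(x)=0$ for $x<0$. The atoms of $F$ have total mass less than $\eta$. Its range contains no rational in $(0,1)$, so $Z_n=0$ for every $n$. The bootstrap limit (1.5), in contrast, has the positive mean $\int_{K_0}\{2\pi t(1-t)\}^{-1/2}dt$. In this example Efron's bootstrap is valid for the empirical process but not for its local time.
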